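# Cramér-Rao Bounds of Uniform and Sparse Arrays at Every SNR: A Resistor-Network Law for Uncorrelated Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper gives an explicit formula for the order of the unconditional Cramér-Rao Bound (CRB) matrix of $K$ uncorrelated Gaussian sources observed by $M>K$ sensors. Directions, source powers and noise power are all unknown, and the separations, power ratios and Signal-to-Noise Ratio (SNR) are arbitrary. The formula adds the squared norm of a Hermite polynomial to the energy of a resistor network. Up to constants depending only on $K$, it is a lower bound for every linear array with integer sensor positions, and an upper bound after multiplication by an interpolation factor that does not depend on the powers. The bounds match for Uniform Linear Arrays (ULAs) once $M$ exceeds a threshold depending on $K$. For sufficiently large nested and coprime arrays with subarrays of comparable size, they match when the total SNR is bounded, when the sources share a sector of width $\pi/M$, or when $K\le2$ (nested) or $K\le3$ (coprime). These source counts cannot be increased.**

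*Index Terms*—**Cramér-Rao bound, effective resistance, measurement-dependent SNR, sparse arrays, super-resolution.**

## I. Introduction

Nested and coprime arrays spread $M$ sensors over an aperture of order $M^2$ [2], [3], which makes them attractive for resolving nearby sources in radar and communication. The value of that aperture depends on the whole scene. Sources may cluster at several scales, their powers may differ widely, and neither powers nor directions are usually known.

Earlier analyses fall into two groups. The first bounds the error of estimators, for example Coarray ESPRIT [4], MUSIC and ESPRIT on clustered sources [5], and minimax recovery under bounded noise [6]. The second studies the CRB. Exact matrix expressions for uncorrelated sources appear in [7]–[9], but they leave the dependence on the scene implicit. The decay $M^{-5}$ for nested and coprime arrays was obtained for large $M$ and high SNR in [10]. Lee [11] found the leading behavior as one cluster shrinks, and [5] gives a lower bound for equispaced clumps. Wen et al. [12] recently determined Bayes risks for a single-scale cluster with comparable amplitudes that stay fixed during observation, which is a different signal model.

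The closest result is that of Shahsavari and Pal [1]. They proved matching non-asymptotic bounds for two sources of equal power, with the separation as the only unknown and with bounded total SNR.

**Our Contributions:** We ask: *what is the order of the entire CRB matrix when the number of sources, their geometry, their powers and the SNR are all free?* Theorem 1 gives a formula that is a lower bound for every integer array, together with an upper bound that differs by an interpolation factor. Theorem 2 shows that the formula is sharp for all scenes on sufficiently large ULAs. It also determines in which measurement-dependent SNR regimes the formula is uniformly sharp for balanced nested and coprime arrays. At bounded total SNR, with $K$ sources within $M^{-2}$ of each other, these arrays lower the CRB of each direction by a factor of order $M^{4K-2}$ relative to the ULA. The factor in the setting of [1] is $M^2$.

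The proofs borrow three known ideas: maximal-volume subsets [13], Thomson's principle [14], and interpolation by localized trigonometric polynomials [15].

## II. Problem Formulation and Review of Past Work

### A. Measurement Model

Let $\mathcal D=\{d_1,\dots,d_M\}\subset\{0,\dots,N\}$ be the sensor positions in half wavelengths. There are $K<M$ sources with distinct spatial frequencies $\omega_k\in\mathbb R/2\pi\mathbb Z$. We assume:

- (A1) The $L$ snapshots of the source amplitudes are i.i.d. $\mathcal{CN}(\mathbf 0,\operatorname{diag}(p_1,\dots,p_K))$, with $p_k>0$.
- (A2) The noise vectors are i.i.d. $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ and independent of the sources.

Put $\mathbf a(\omega)=M^{-1/2}(e^{jd_m\omega})_m$, $\mathbf a_k=\mathbf a(\omega_k)$ and $\rho_k=Mp_k/\sigma^2$. A dot denotes $N^{-1}d/d\omega$. In units of the true noise power, the covariance is

$$\mathbf R=\mathbf I+\sum_k\rho_k\mathbf a_k\mathbf a_k^H .$$

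Perturbing $N\omega_k$, $\log p_k$ and $\log\sigma^2$ by $u_k$, $e_k$ and $e_0$ changes $\mathbf R$ to first order by

$$\mathbf T=e_0\mathbf I+\sum_k\rho_k\left[u_k(\dot{\mathbf a}_k\mathbf a_k^H+\mathbf a_k\dot{\mathbf a}_k^H)+e_k\mathbf a_k\mathbf a_k^H\right].$$

The Fisher information per snapshot is the quadratic form $\|\mathbf R^{-1/2}\mathbf T\mathbf R^{-1/2}\|_F^2$. For $\gamma=(\beta,g)\in\mathbb R^{2K}$, the CRB of $\sum_k(\beta_kN\omega_k+g_k\log p_k)$ is therefore $\mathcal B(\gamma)/L$, where

$$\mathcal B(\gamma)=\sup_{u,e,e_0}\left\{2(\beta^Tu+g^Te)-\|\mathbf R^{-1/2}\mathbf T\mathbf R^{-1/2}\|_F^2\right\}\in[0,\infty].\tag{1}$$

Constants in $\lesssim$ and $\asymp$ depend only on $K$ unless stated otherwise.

### B. Review of the CRB in Measurement-Dependent SNR Regimes

The measurement-dependent SNR (MD-SNR) regime of [1] has equal powers with $p/\sigma^2=cM^{-\alpha}$, so $\rho=cM^{1-\alpha}$. That paper also assumes:

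- (A3) $K=2$, $p_1=p_2$, and only $\delta=\omega_2-\omega_1$ is unknown.

Let $v$ be the variance of the sensor positions. For $\alpha\ge1$, [1, Theorem 1] states, with constants depending on $c$, that

$$\mathrm{CRB}(\delta)=\Theta\big((L\rho^2v)^{-1}\big).\tag{2}$$

Its proof replaces $\mathbf R$ by its extreme eigenvalues, which loses a factor of order $(1+\rho)^2$. The order in (2) does not depend on $\delta$.

We use the same three geometries:

- ULA: $\{1,\dots,M\}$, with $N=M$.
- Nested: $\{1,\dots,N_1\}\cup(N_1+1)\{1,\dots,N_2\}$, with $N=N_2(N_1+1)$.
- Coprime: $N_1\{1,\dots,2N_2\}\cup N_2\{1,\dots,N_1\}$, with $\gcd(N_1,N_2)=1$ and $N=2N_1N_2$.

The sparse arrays are taken to be *balanced*: $N_1,N_2\ge\mu M$ for a fixed $\mu>0$.

## III. Main Result: Scaling of the CRB Matrix at Every SNR

### A. Bounds for an Arbitrary Array

Link two sources if their circular distance is at most $1/N$, and call the connected components *clusters*. A cluster $C$ spans an arc $I_C$ starting at some $\omega_C$. Different arcs are more than $1/N$ apart. On $I_C$ we use the coordinate $t=N(\omega-\omega_C)$, in which the sources lie at $t_i\in[0,K-1]$. The norm of a polynomial is the Euclidean norm of its coefficients. Each cluster contributes two terms.

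*The Hermite term.* Let $h_C$ be the polynomial of degree less than $2|C|$ with

$$h_C(t_i)=g_i/\rho_i,\qquad h_C'(t_i)=\beta_i/\rho_i\qquad(i\in C).$$

*The network term.* Choose any $S\subseteq C$ that maximizes

$$V(S)=\prod_{i\in S}\rho_i\prod_{i<k\in S}(t_i-t_k)^2,\qquad V(\emptyset)=1,$$

and call its members *visible*. Put $\Omega(t)=\prod_{i\in S}(t-t_i)$. For distinct $i,k\in S$, define

$$s_i=\rho_i\Omega'(t_i)^2,\qquad r_{ik}=s_is_k(t_i-t_k)^2,\qquad \lambda_i=\sum_{l\in S\setminus i}\frac1{t_i-t_l}.$$

Join each visible source $i$ to ground by a resistance $s_i$, and each visible pair by a resistance $r_{ik}$. Consider currents $J_i$ and $J_{ik}=-J_{ki}$ satisfying

$$J_i+\sum_{k\in S\setminus i}J_{ik}=\frac{\beta_i-2\lambda_ig_i}{s_i}\qquad(i\in S).\tag{3}$$

With the minimum taken over these currents, set

$$W_C=\sum_{i\in S}g_i^2+\min\Big\{\sum_{i\in S}s_iJ_i^2+\sum_{i<k\in S}r_{ik}J_{ik}^2\Big\}.\tag{4}$$

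By Thomson's principle with potentials $s_iu_i$, $W_C$ is the quadratic form inverse to

$$F_C(u,e)=\sum_{i\in S}\big[s_iu_i^2+(e_i+2\lambda_iu_i)^2\big]+\sum_{i<k\in S}\frac{(s_iu_i-s_ku_k)^2}{r_{ik}}.\tag{5}$$

Our formula is

$$\Phi(\gamma)=\sum_C\big(\|h_C\|^2+W_C\big).$$

Finally, let $\kappa\in[1,\infty]$ be the least number with the following property. For every cluster $C$ and every $0\le r<2|C|$, there is a vector $\mathbf w_{C,r}$ of norm at most $\kappa$ whose beampattern $\mathbf w_{C,r}^H\mathbf a(\omega)$

- agrees with $t^r$ in value and first derivative at the sources of $C$, and
- vanishes at all other sources.

The number $\kappa$ does not depend on the source or noise powers.

**Theorem 1:** Assume (A1)–(A2). For every array $\mathcal D\subset\{0,\dots,N\}$ with $M>K$, all distinct frequencies, all positive powers and all $\gamma\neq0$,

$$\Phi(\gamma)\lesssim\mathcal B(\gamma)\lesssim\kappa^4\,\Phi(\gamma).\tag{6}$$

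The same bounds hold if $\sigma^2$ is known. If some frequencies or source powers are known, they hold with $\Phi$ minimized over the corresponding entries of $\gamma$. Moreover, $\|h_C\|^2\lesssim W_C$ whenever $S=C$.

*Proof:* All $t$-derivatives of $\mathbf a$ have norm at most 1. By the Hermite–Genocchi formula, every divided difference of $\mathbf w^H\mathbf a$ in $t$, with repeated nodes allowed, is thus at most $\|\mathbf w\|$ in modulus. All polynomials below have degree $O(K)$. Multiplication, evaluation on $[0,K]$, and division by monic polynomials with roots in $[0,K]$ are therefore bounded operations.

*Step 1: Dual form.* For Hermitian $\mathbf Q$, put $q=\mathbf a^H\mathbf Q\mathbf a$ and

$$E(\mathbf Q)=\operatorname{tr}(\mathbf{QRQR})=\|\mathbf Q\|_F^2+2\sum_i\rho_i\|\mathbf Q\mathbf a_i\|^2+\sum_{i,k}\rho_i\rho_k|\mathbf a_i^H\mathbf Q\mathbf a_k|^2.\tag{7}$$

Apply least-norm duality to (1), with $\mathbf R^{1/2}\mathbf Q\mathbf R^{1/2}$ as the dual variable. It shows that $\mathcal B(\gamma)$ is the minimum of $E(\mathbf Q)$ subject to $\operatorname{tr}(\mathbf{QT})=\beta^Tu+g^Te$ for all perturbations. These constraints are $\operatorname{tr}\mathbf Q=0$ and

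$$q(\omega_k)=g_k/\rho_k,\qquad \dot q(\omega_k)=\beta_k/\rho_k\qquad(1\le k\le K).\tag{8}$$

Knowing a parameter removes its constraint. This reduces the claim about known frequencies and powers to (6).

The trace constraint costs only a constant. Given $\mathbf Q$ satisfying (8), compress it to $\operatorname{span}\{\mathbf a_k,\dot{\mathbf a}_k\}$. This preserves (8), does not increase (7), and ensures $|\operatorname{tr}\mathbf Q|\le\sqrt{2K}\|\mathbf Q\|_F$. Let $\mathbf P\ne\mathbf 0$ be the projector onto $\{\mathbf a_1,\dots,\mathbf a_K\}^\perp$, and subtract $(\operatorname{tr}\mathbf Q)\mathbf P/\operatorname{tr}\mathbf P$. The result is traceless and leaves (8) and each $\mathbf Q\mathbf a_k$ unchanged. Its norm is at most $(1+\sqrt{2K})\|\mathbf Q\|_F$. We may therefore ignore the trace.

*Step 2: The constraints are Kirchhoff's law.* Fix a cluster. Let $\ell_i$ be the Lagrange polynomials of the visible nodes, and write $\Omega_i'=\Omega'(t_i)$. Every smooth $f$ satisfies

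$$f(t)=\sum_{k\in S}f(t_k)\ell_k(t)+\Omega(t)f[S,t],\tag{9}$$

where $f[S,t]$ is the divided difference at the visible nodes and $t$. Also, $\ell_i'(t_i)=\lambda_i$, and $\ell_k'(t_i)=\Omega_i'/(\Omega_k'(t_i-t_k))$ for $k\ne i$.

Suppose real functions $f_i$, $i\in S$, have symmetric values $X_{ik}=f_i(t_k)$ with $X_{ii}=g_i/\rho_i$. Put $Y_i=f_i[S,t_i]$. Differentiating (9) at $t_i$ gives

$$\frac{2f_i'(t_i)}{\Omega_i'^2}=\frac{2\lambda_ig_i}{s_i}+\sum_{k\in S\setminus i}\frac{2X_{ik}}{\Omega_i'\Omega_k'(t_i-t_k)}+\frac{2Y_i}{\Omega_i'}.$$

Hence the conditions $2f_i'(t_i)=\beta_i/\rho_i$ are exactly (3) for the currents

$$J_{ik}=\frac{2X_{ik}}{\Omega_i'\Omega_k'(t_i-t_k)},\qquad J_i=\frac{2Y_i}{\Omega_i'}.\tag{10}$$

We have $r_{ik}J_{ik}^2=4\rho_i\rho_kX_{ik}^2$ and $s_iJ_i^2=4\rho_iY_i^2$. The expression in (4), evaluated at these currents, thus lies between $\Psi_C$ and $4\Psi_C$, where

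$$\Psi_C=\sum_{i,k\in S}\rho_i\rho_kX_{ik}^2+\sum_{i\in S}\rho_iY_i^2.$$

*Step 3: Lower bound.* Let $\mathbf Q$ satisfy (8), and take $f_i=\operatorname{Re}(\mathbf a_i^H\mathbf Q\mathbf a)$. Then $2f_i'(t_i)=\dot q(\omega_i)$, so Step 2 applies. Since $|Y_i|\le\|\mathbf Q\mathbf a_i\|$, we get

$$\sum_CW_C\le4\sum_C\Psi_C\le4E(\mathbf Q).$$

The polynomial $h_C$ is the Hermite interpolant of $q$, whose $r$th derivative in $t$ is at most $2^r\|\mathbf Q\|_F$ in modulus. Newton's formula gives $\|h_C\|\lesssim\|\mathbf Q\|_F$. Thus $\Phi\lesssim E(\mathbf Q)$.

*Step 4: Only visible sources contribute to the cost.* Compare $V(S)$ with its value after deleting, adding or exchanging one source. For $i\in S$ and $k\in C\setminus S$, maximality gives

$$s_i\ge1,\qquad\rho_k\Omega(t_k)^2\le1,\qquad\rho_k\ell_i(t_k)^2\le\rho_i.\tag{11}$$

Applying (9) to $f=\mathbf w^H\mathbf a$ at $t_k$ yields, for every $\mathbf w$,

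$$\rho_k|\mathbf w^H\mathbf a_k|^2\le K\Big(\|\mathbf w\|^2+\sum_{i\in S}\rho_i|\mathbf w^H\mathbf a_i|^2\Big).$$

So $\mathbf R\preceq(1+K^2)\mathbf R_0$, where $\mathbf R_0$ is the covariance with only the visible sources and the noise. Consequently $E(\mathbf Q)\lesssim\operatorname{tr}(\mathbf{QR}_0\mathbf{QR}_0)$, which is (7) with its sums restricted to visible sources.

*Step 5: Upper bound.* Assume $\kappa<\infty$. In each cluster take the minimizing currents, and define $X,Y$ by (10) and $X_{ii}=g_i/\rho_i$. Then $\Psi_C\le W_C$. Set

$$P_0(x,y)=\sum_{i,k\in S}X_{ik}\ell_i(x)\ell_k(y)+\sum_{i\in S}Y_i\big[\ell_i(x)\Omega(y)+\Omega(x)\ell_i(y)\big].$$

By (11), $\|\ell_i\|^2\lesssim1/\Omega_i'^2\le\rho_i$. Since $P_0(t_i,\cdot)=\sum_kX_{ik}\ell_k+Y_i\Omega$, it follows that

$$\|P_0\|^2+\sum_{i\in S}\rho_i\|P_0(t_i,\cdot)\|^2\lesssim\Psi_C.\tag{12}$$

Step 2, with $f_i=P_0(t_i,\cdot)$, shows that $P_0(t,t)$ and $h_C$ agree in value and derivative on $S$. Therefore

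$$h_C(t)-P_0(t,t)=\Omega(t)^2\Gamma(t),$$

where $\deg\Gamma<2|C|-2|S|$ and $\|\Gamma\|\lesssim\|h_C\|+\|P_0\|$. If $S=C$, then $\Gamma=0$, which proves $\|h_C\|^2\lesssim W_C$. In general, define

$$P(x,y)=P_0(x,y)+\tfrac12\Omega(x)\Omega(y)\big[\Gamma(x)+\Gamma(y)\big]=\sum_{r,r'<2|C|}P_{rr'}x^ry^{r'}.$$

This polynomial is real and symmetric. It satisfies $P(t,t)=h_C(t)$, and $P(t_i,\cdot)=P_0(t_i,\cdot)$ for $i\in S$.

Let $\mathbf Q_C=\sum_{r,r'}P_{rr'}\mathbf w_{C,r}\mathbf w_{C,r'}^H$ and $\mathbf Q=\sum_C\mathbf Q_C$. The function $\mathbf a^H\mathbf Q_C\mathbf a$ agrees with $h_C$ in value and derivative on $C$. It has a double zero at each other source, because both beampattern factors vanish there. So (8) holds. Furthermore,

$$\|\mathbf Q_C\|_F\lesssim\kappa^2\|P\|,\qquad\|\mathbf Q\mathbf a_i\|\lesssim\kappa\|P_0(t_i,\cdot)\|\quad(i\in S).$$

For visible $i,k$, the number $\mathbf a_i^H\mathbf Q\mathbf a_k$ equals $X_{ik}$ within a cluster and zero across clusters. Step 4 and (12) now give $E(\mathbf Q)\lesssim\kappa^4\Phi$. ∎

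*Remark 1:* For a single frequency $\omega_k$ with $k\in C$, the polynomial $h_C$ is a multiple of $(t-t_k)\prod_{i\in C\setminus k}(t-t_i)^2$. Whenever the bounds in (6) match,

$$LN^2\,\mathrm{CRB}(\omega_k)\asymp\frac1{\rho_k^2\prod_{i\in C\setminus k}(t_k-t_i)^4}+\frac{R_{\rm eff}(k)}{s_k^2}.\tag{13}$$

Here $R_{\rm eff}(k)$ is the effective resistance from $k$ to ground. The second term is absent if $k$ is not visible.

*Remark 2:* For tightly spaced sources, the moments of any array control $\kappa$. Suppose the matrix $[M^{-1}\sum_m(d_m/N)^{r+r'}]_{0\le r,r'<2K}$ has least eigenvalue $\Lambda>0$. Let all sources lie in an arc of length $\varepsilon/N$, where $\varepsilon/\sqrt\Lambda$ is below a small constant depending on $K$. The $r$th divided difference of $\mathbf a$ at the doubled nodes is within $\varepsilon$ of $\partial_t^r\mathbf a(\omega_C)/r!$. The matrix of these $2K$ vectors therefore has least singular value $\gtrsim\sqrt\Lambda$. The Newton coefficients of the monomials are bounded, so $\kappa\lesssim\Lambda^{-1/2}$.

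### B. ULA, Nested and Coprime Arrays

From here on, constants may also depend on $\mu$, and on $c$ when $\rho_k\le c$ is assumed.

**Theorem 2:** Assume (A1)–(A2) and $M\ge M_0(K,\mu)$. Then $\mathcal B(\gamma)\asymp\Phi(\gamma)$ for all $\gamma$ in each of these cases:

- (a) the ULA, with any frequencies and powers;
- (b) balanced nested and coprime arrays, with any frequencies, if $\max_k\rho_k\le c$;
- (c) balanced nested and coprime arrays, with any powers, if all sources lie in an arc of length $\pi/M$;
- (d) the balanced nested array with $K\le2$ and the balanced coprime array with $K\le3$, with any frequencies and powers.

Conversely, let all $\rho_k=\rho\ge1$. There are frequencies for which the $\gamma$ that selects $N\omega_1$ satisfies

$$\frac{\mathcal B(\gamma)}{\Phi(\gamma)}\gtrsim\begin{cases}\min(\rho^{2/3},M^2),&\text{nested, }K\ge3,\\ \rho^{1/2},&\text{coprime, }K\ge4.\end{cases}\tag{14}$$

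In the MD-SNR regime, the formula is thus sharp uniformly in the frequencies and in $M\ge M_0$ if and only if $\alpha\ge1$ or $K$ is as in (d).

The proof uses the following lemma.

**Lemma 1:** Fix $A\ge1$ and let $n\ge n_0(K,A)$. Let $I$ be an arc of length at most $A/n$. Let $T\subset I$ and $Z$ each contain at most $K$ points, with $\operatorname{dist}(Z,I)\ge1/(An)$. Let $\varphi$ be a polynomial in the local angle, with $|\varphi^{(r)}|\le An^r$ on $I$ for $0\le r\le2K$. Then there is $f(x)=\sum_{l=1}^nf_le^{jlx}$ such that $f-\varphi$ has double zeros on $T$, $f$ has double zeros on $Z$, and $\sum|f_l|^2\lesssim1/n$. The constant depends on $K$ and $A$.

*Proof:* Let $m=\lfloor n/(4KA)\rfloor\ge2$ and $D(x)=m^{-1}\sum_{l=1}^me^{jlx}$. Choose $x_0\in I$ and put

$$U(x)=D(x-x_0)\prod_{z\in Z}\big(1-D(x-z)\big)^2.$$

On $I$ we have $|D(x-x_0)|\ge\cos1$. The standard estimate $1-|D(x)|\gtrsim\min(1,m^2x^2)$ for $|x|\le\pi$ then gives $|U|\gtrsim1$ on $I$. Hence $\varphi/U$ has bounded derivatives up to order $2K$ in $y=m(x-x_0)$.

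Let $G$ be the Hermite interpolant of $\varphi/U$ at the doubled points of $T$, as a polynomial in $e^{jy}$. A first divided difference in $e^{jy}$ equals the one in $y$ times $(y-y')/(e^{jy}-e^{jy'})$, which is smooth for $|y-y'|\le1$. Each such step therefore preserves derivative bounds with the loss of one order. By induction the Newton coefficients of $G$ are bounded, so $\|G\|\lesssim1$.

Take $f=U\cdot G(e^{jm(x-x_0)})$. Its frequencies lie in $[1,4Km]\subseteq[1,n]$. The coefficients of $D$ have $\ell^2$ norm $m^{-1/2}$, and those of every other factor have bounded $\ell^1$ norm. Young's inequality gives the norm bound. ∎

*Proof of Theorem 2:* Call $\nu\{1,\dots,n\}\subseteq\mathcal D$ a *long* subarray if $n\asymp M$ and $\nu n\asymp N$. Say that it *separates* $C$ and $C'$ if $I_C-I_{C'}$ is at distance more than $1/N$ from $(2\pi/\nu)\mathbb Z$.

Apply Lemma 1 in the variable $x=\nu\omega$, with $\varphi=t^r$. The beampattern $f(\nu\omega)$ has weights of squared norm $M\sum|f_l|^2\lesssim1$. It matches $t^r$ in value and derivative on $C$, and vanishes doubly on every cluster separated from $C$. We use this to prove $\kappa\lesssim1$ in cases (a), (c) and (d).

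*Cases (a) and (c).* For the ULA, $\nu=1$ separates all clusters. In (c), take a long subarray, whose spacing satisfies $\nu\le M$. Differences between distinct arcs have modulus in $(1/N,\pi/\nu]$, so all clusters are again separated.

*Case (d), nested.* It remains to treat two singleton clusters that $\nu=N_1+1$ does not separate. Their distance is at least $2\pi/\nu-1/N\gtrsim1/M$. Lemma 1 on $\{1,\dots,N_1\}$ gives a beampattern $\psi_0$ with bounded weights, with $\psi_0(\omega_2)=1$ and a double zero at $\omega_1$. Let $\psi$ be the long-subarray pattern matching $t^r$ at $\omega_1$. Then $\psi-\psi(\omega_2)\psi_0$ has the required properties. The other source is handled in the same way.

*Case (d), coprime.* Since $K\le3$, two distinct cluster arcs have total length at most $1/N$. Suppose neither spacing separates them. Then some $2\pi k/N_1$ and $2\pi k'/N_2$ both lie within $1/N$ of the interval $I_C-I_{C'}$. They differ by at most $3/N<2\pi/(N_1N_2)$, so they coincide. By coprimality they lie in $2\pi\mathbb Z$, which contradicts the distance between the arcs. This settles the case of at most two clusters.

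With three singletons, each pair is left unseparated by at most one spacing. The edges of a triangle have no proper 2-coloring. Hence some source, say 3, is separated from both others by a single spacing, which provides its patterns. For source 1 or 2, use a spacing that separates that pair. Then cancel the value at $\omega_3$ with the $r=0$ pattern of source 3.

*Case (b).* Both difference sets contain $1,\dots,n$ for $n=\lfloor N/2\rfloor\asymp M^2$. For the nested array, write a lag as $i(N_1+1)-d$ with $1\le d\le N_1+1$. For the coprime array and a lag $l\le N_1N_2$, choose $1\le k\le N_1$ with $l+kN_2=iN_1$; then $1\le i\le2N_2$.

Apply Lemma 1 to each nonzero $h_C$ after normalization, with $Z$ the remaining sources. Rescale and add the results. This gives $f$ such that $q=\operatorname{Re}f$ satisfies (8) and $\sum|f_l|^2\lesssim M^{-2}\sum_C\|h_C\|^2$.

For each lag $l$, pick one pair with $d_{m'}-d_m=l$ and set $Q_{mm'}=\overline{Q_{m'm}}=Mf_l/2$. Set all other entries to zero. Then $\mathbf a^H\mathbf Q\mathbf a=q$ and $\operatorname{tr}\mathbf Q=0$. The eigenvalue bound used in [1] gives $E(\mathbf Q)\le(1+Kc)^2\|\mathbf Q\|_F^2\lesssim\Phi$.

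*The converse.* Put $\omega_1=0$, and keep all other sources at distance $\gtrsim1$ from it. Then $\Phi(\gamma)\asymp1/\rho$. Suppose $\dot{\mathbf a}_1=\sum_kx_k\mathbf a_k+\mathbf z$. We have $\|\mathbf R^{-1/2}\mathbf a_k\|\le\rho^{-1/2}$ and $\mathbf R\succeq\mathbf I$. Varying only $u_1$ in (1) gives

$$\mathcal B(\gamma)^{-1}\le4\rho\|\mathbf R^{-1/2}\dot{\mathbf a}_1\|^2\le4\rho\Big(\rho^{-1/2}\sum_k|x_k|+\|\mathbf z\|\Big)^2.\tag{15}$$

For the nested array, let $\nu=N_1+1$, $\theta=2\pi\lfloor\nu/2\rfloor/\nu$ and $\omega_{2,3}=\theta\pm\tau/N$. Take $\mathbf z=\dot{\mathbf a}_1-(\mathbf a_2-\mathbf a_3)/(2\tau)$. The entries of $\sqrt M\mathbf z$ are at most $\tau^2/6$ in modulus at multiples of $\nu$, and at most $2/N_2$ elsewhere. Choose $\tau=\rho^{-1/6}$ in (15).

For the coprime array, let $\theta_1=2\pi\lfloor N_1/4\rfloor/N_1$ and $\theta_2=2\pi\lfloor N_2/2\rfloor/N_2$. Place $\omega_2,\omega_3,\omega_4$ at $\theta_1,\theta_2,\theta_1+\theta_2$, each shifted by $\tau/N$. Every sensor satisfies $(1-e^{jd\theta_1})(1-e^{jd\theta_2})=0$, so $\mathbf a_2+\mathbf a_3-\mathbf a_4=\mathbf a(\tau/N)$. Therefore

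$$\big\|\dot{\mathbf a}_1-(\mathbf a_2+\mathbf a_3-\mathbf a_4-\mathbf a_1)/\tau\big\|\le\tau/2.$$

Choose $\tau=\rho^{-1/4}$. Inequality (15) remains valid when further sources are present, so (14) follows. ∎

*Remark 3:* Linear dependence among the steering vectors of sparse arrays is known; see [16]. The examples in (14) lie close to such a dependence, so that distant sources imitate a displacement of source 1.

### C. The Separation of Two Sources

**Corollary 1:** Consider any of the three arrays, with $M\ge M_0(2,\mu)$. Let two sources have circular distance $\delta\in(0,\pi]$ and $\rho_1\ge\rho_2$. Put

$$\tau=\min(1,N\delta),\qquad s=\rho_2\tau^2,\qquad\zeta=1-\rho_2/\rho_1.$$

With all five parameters unknown,

$$LN^2\,\mathrm{CRB}(\delta)\asymp\frac{\zeta^2+\tau^2}{s^2}+\frac{\zeta^2+s\tau^2}{s(1+s\tau^2)}.\tag{16}$$

Under (A3), for every $\rho>0$,

$$LN^2\,\mathrm{CRB}(\delta)\asymp\frac{(1+\rho)(1+\rho\tau^2)}{\rho^2(1+\rho\tau^4)}.\tag{17}$$

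*Proof:* Theorem 2 applies. If $N\delta>1$, each singleton with $|\beta_k|=1$ contributes order $\rho_k^{-2}+\rho_k^{-1}$, which agrees with both formulas. Otherwise we may take $t_1=0$ and $t_2=\tau$, since reflection changes polynomial norms by a bounded factor.

For (16), take $\beta=(-1,1)$ and $g=0$. Then $h_C=t(t-\tau)(\zeta t+(1-\zeta)\tau)/s$, which gives the first term. If $s\le1$, we may choose $S\subseteq\{1\}$. Then $W_C\le1/\rho_1\le\tau^2/s$, and the first term dominates both $W_C$ and the second term. If $s>1$, then $S=C$. With $G_i=1/s_i$, solving the three-resistor network gives

$$W_C=\frac{\tau^2(G_1+G_2)+(G_2-G_1)^2}{\tau^2+G_1+G_2},$$

which has the order of the second term.

For (17), minimize $\Phi$ subject to $\beta_2=1$. If $\rho\tau^2>1$, then $\Phi\asymp W_C$. The minimum of $W_C$ is the reciprocal of (5) at $u=(0,1)$, $e=0$, namely $(\rho\tau^2+5\tau^{-2})^{-1}$. If $\rho\tau^2\le1$, choose $S=\emptyset$ for $\rho\le1$ and $S=\{2\}$ otherwise. Every admissible $\gamma$ then has $\Phi\gtrsim\rho^{-2}+\rho^{-1}$, and $h_C=(t-\tau)/\rho$ attains this order. ∎

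*Remark 4:* Under (A3), a direct calculation covers every array without $\kappa$. Center the sensor positions, and let primes denote $d/d\delta$. Put

$$\chi=\mathbf a_1^H\mathbf a_2,\qquad\eta=v(1-|\chi|^2)-|\chi'|^2,\qquad\Delta=\det\mathbf R=1+2\rho+\rho^2(1-|\chi|^2).$$

Bessel's inequality gives $0\le\eta\le v$. With $\mathbf U=[\mathbf a_2,\mathbf a_2']$, the information per snapshot is $2\rho^2\det(\mathbf U^H\mathbf R^{-1}\mathbf U)+(\Delta'/\Delta)^2$. Two rank-one updates show that the determinant equals $(v+\rho\eta)/\Delta$. Also, $(\Delta'/\Delta)^2\le4\rho^4|\chi'|^2/\Delta^2\le4\rho^2v/\Delta$. Hence, at every SNR,

$$\frac{\Delta}{6L\rho^2(v+\rho\eta)}\le\mathrm{CRB}(\delta)\le\frac{\Delta}{2L\rho^2(v+\rho\eta)}.$$

For $\rho\le c$, this recovers (2).

## IV. Worked Examples

*Gain of sparse arrays.* Let $\rho_k\le c$, and let all sources lie within $M^{-2}$ of each other. They form one cluster for each of the three arrays. Equations (13), (16) and (17) give the following ratios.

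| Target | Unknown parameters | Order of $\mathrm{CRB}_{\rm sparse}/\mathrm{CRB}_{\rm ULA}$ |
|---|---|---|
| $\delta$, equal powers | only $\delta$, as in [1] | $M^{-2}$ |
| $\delta$, equal powers | all | $M^{-4}$ |
| $\delta$, fixed power ratio $\ne1$ | all | $M^{-6}$ |
| $\omega_k$, $K$ sources | all | $M^{-(4K-2)}$ |

*A plateau.* For equal powers, $N\delta\le1$ and $\tau^{-2}\lesssim\rho\lesssim\tau^{-4}$, (16) gives $\mathrm{CRB}(\delta)\asymp\delta^2/L$. This order depends on neither SNR nor aperture. At $\delta=M^{-3}$ and $\rho=M^4$, all three arrays lie on the plateau, so the sparse arrays gain only a bounded factor.

*A cluster with two scales.* Place three sources of equal power at $t=0,\epsilon,\tau$, with $\epsilon\le\tau^2\le1/4$. The outer two are visible for $\tau^{-2}<\rho<(\epsilon\tau)^{-2}$. All three are visible once $\rho$ exceeds a threshold of order $(\epsilon\tau)^{-2}$, and then $R_{\rm eff}(3)\asymp\min(s_3,\,r_{13}+s_1)$. For each of the three arrays, (13) gives

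$$LN^2\,\mathrm{CRB}(\omega_3)\asymp\begin{cases}\rho^{-2}\tau^{-8},&\rho\le\tau^{-6},\\ \rho^{-1}\tau^{-2},&\tau^{-6}\le\rho\le\epsilon^{-2}\tau^{-2},\\ \epsilon^2,&\epsilon^{-2}\tau^{-2}\le\rho\le\epsilon^{-2}\tau^{-4},\\ \rho^{-1}\tau^{-4},&\rho\ge\epsilon^{-2}\tau^{-4}.\end{cases}$$

Adding the low-SNR and high-SNR asymptotes would miss both middle regimes. In the third regime, the CRB of source 3 is set by the spacing of the other two sources.

## V. Conclusion

A Hermite polynomial and a resistor network determine the order of the CRB matrix for a fixed number of uncorrelated sources. This holds for every scene on a sufficiently large ULA, and on balanced nested and coprime arrays in the cases of Theorem 2. The constants depend on $K$ and have not been optimized. We have not determined the exact order for the near-ambiguous scenes behind (14), or the number of snapshots an estimator needs to attain these bounds.

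## References

[1] S. Shahsavari and P. Pal, "Cramér-Rao bounds and resolution benefits of sparse arrays in measurement-dependent SNR regimes," *IEEE Signal Process. Lett.*, 2025, doi: 10.1109/LSP.2024.3525400.

[2] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[3] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, no. 2, 2011.

[4] P. Sarangi, M. C. Hücümenoğlu, R. Rajamäki, and P. Pal, "Super-resolution with sparse arrays: A non-asymptotic analysis of spatio-temporal trade-offs," arXiv:2301.01734.

[5] W. Li, Z. Zhu, W. Gao, and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," arXiv:2105.14304.

[6] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

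[7] M. Jansson, B. Göransson, and B. Ottersten, "A subspace method for direction of arrival estimation of uncorrelated emitter signals," *IEEE Trans. Signal Process.*, vol. 47, no. 4, 1999.

[8] M. Wang and A. Nehorai, "Coarrays, MUSIC, and the Cramér-Rao bound," *IEEE Trans. Signal Process.*, vol. 65, no. 4, 2017.

[9] C.-L. Liu and P. P. Vaidyanathan, "Cramér-Rao bounds for coprime and other sparse arrays, which find more sources than sensors," *Digit. Signal Process.*, vol. 61, 2017.

[10] M. Wang, Z. Zhang, and A. Nehorai, "Further results on the Cramér-Rao bound for sparse linear arrays," *IEEE Trans. Signal Process.*, vol. 67, no. 6, 2019.

[11] H. B. Lee, "The Cramér-Rao bound on frequency estimates of signals closely spaced in frequency," *IEEE Trans. Signal Process.*, vol. 40, 1992; unconditional case, vol. 42, 1994.

[12] C. Wen, J. Lu, Q. Jiang, and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018.

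[13] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[14] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[15] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021.

[16] P.-C. Chen and P. P. Vaidyanathan, "Rank properties of manifold matrices of sparse arrays," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2021.
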